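# Log-Squared Minimax Regret for mmWave Beam Alignment with Decibel Feedback and Large Phase-Only Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A millimeter wave (mmWave) base station learns its beam from reports of received signal strength, and these reports are made in decibels. Qin, Duong, Li and Zhang model them as the log-power of a $k$-path channel plus Gaussian noise. Under regularity assumptions, they prove regret $\tilde O(k^{1/3}T^{2/3})$ over $T$ steps. We ask how small the regret can be in this feedback model when the phase shifters of an $N$-element uniform linear array may be set freely.

We show that the minimax regret is $\Theta(k\ln^2T)$. This holds for fixed noise variance, for $2\le k\le c_0\sqrt N$ with a small absolute constant $c_0$, and for $T$ at least polynomial in $N$ and in the range of channel strengths. The optimal rate is attained by pointing nulls at the user during exploration. The condition on $k$ is sharp up to the constant when path gains are unrestricted, since $10\sqrt N$ paths can force regret $\Omega(\sqrt T)$. If the receiver has a noise floor of relative amplitude $\tau$, the minimax regret of a fixed array with $2\le k\le c_0\sqrt N$ is $\tilde\Theta((\tau T)^{2/3})$ for $\sqrt N/\tau\le T\le\tau^{-4}$.

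## I. Introduction

A mmWave link depends on the gain of a large antenna array. In an analog array, the base station (BS) controls one phase shifter per element and observes only the received signal strength (RSS) reported by the user. Slots spent on learning the channel carry a weaker signal, which makes beam alignment a bandit problem.

Qin et al. [1] gave this problem a physical parametrization. The channel has $k$ paths, the reward is the RSS in decibels, and the noise is Gaussian on the decibel scale. Their algorithm PR-ETC probes uniformly, fits the channel and commits. Under boundedness, curvature and Lipschitz assumptions, its regret is $\tilde O(k^{1/3}T^{2/3})$ with no explicit dependence on the codebook size. They give no lower bound.

It is natural to ask what can be achieved with the largest codebook their hardware supports, the set of all phase-only beams. Results for bandit phase retrieval [2] suggest $\sqrt T$. The decibel scale changes the answer in two ways.

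(1) Noise in decibels is a relative error. A beam that cancels the channel down to amplitude $\rho$ measures the residual with error of order $\rho$. A better estimate permits a deeper null, which yields a still better estimate.

(2) A null of depth $\rho$ costs only about $\ln(1/\rho)$ in reward.

Our contributions, all for the full phase-only codebook and fixed noise variance, are the following.

- **An algorithm.** For $k\le c_0\sqrt N$, our algorithm PR-Null has regret $O(k\ln^2(NGT))$, where $G$ is the range of channel strengths. It needs no separation between paths and no curvature assumption (Theorem 1).
- **A matching lower bound.** For $2\le k\le N/2$ and large $T\ge k^{10}$, every policy has worst-case regret $\Omega(k\ln^2T)$ (Theorem 2). The main step shows that, under a uniform prior on a convex body, an adaptive decibel measurement reveals $O(1)$ nats on average in any dimension.
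- **The limits of the improvement.** Polynomial regret returns with a noise floor, with $10\sqrt N$ paths, or with uniform exploration followed by commitment (Theorem 3). In particular, PR-ETC has worst-case regret $\tilde\Omega(T^{2/3})$ on this codebook when $k\ge2$ and $N\ge9$.

We make no claim about the smaller DFT codebook, which cannot place arbitrary nulls.

## II. Related work

Lattimore and Hao [2] proved that bandit phase retrieval in dimension $d$, with additive noise on the power, has minimax regret $\tilde\Theta(d\sqrt T)$. Their policy, like ours, explores adaptively and then commits.

The closest polylogarithmic result is due to Lumbreras and Tomamichel [3]. They obtain $O(d^4\log^3T)$ for linear bandits whose noise vanishes at the best action, and note that the usual lower-bound arguments fail there. In our problem the variance is constant, and the most informative actions are the worst ones.

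For beam training, Hassanieh et al. [4] use randomized multi-lobe beams, and Chiu et al. [5] choose beams from a posterior. Noam and Goldsmith [6] learn a null space from one-bit feedback. These works concern acquisition and do not give regret rates in decibels.

We borrow several tools.

- Direction finding with a null is classical, and nulling by small phase perturbations appears in Steyskal [7].
- Choosing a query from two posterior samples follows query by committee [8]. The square-root likelihood argument follows Walker and Hjort [9].
- Bounding a sparse exponential sum through an annihilating polynomial is standard; see Chen and Price [10].
- The polynomial in Theorem 3(b) is of the kind used by Borwein, Erdélyi and Kós [11].
- Our lower bound keeps a posterior log-concave by adding Gaussian observations, a device suggested by stochastic localization [12].

## III. Problem formulation

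### A. System Model

The BS has a uniform linear array of $N\ge2$ elements at half-wavelength spacing. A path with angle $\theta$ has response $(z^n)_{n=0}^{N-1}$, where $z=e^{-j\pi\cos\theta}$ and $j$ is the imaginary unit. Define

$$\mathcal P_k=\Big\{h\in\mathbb C^N:\ h_n=\sum_{i=1}^k\beta_iz_i^n,\ \beta_i\in\mathbb C,\ |z_i|=1\Big\},\qquad \mathcal H_k=\{h\in\mathcal P_k:1\le\|h\|\le G\}.$$

Here $G\ge2$ and $\|\cdot\|$ is the Euclidean norm. Unlike [1], we do not restrict angles and gains to a grid.

A beam is any $f\in\mathbb C^N$ with $|f_n|=1$ for all $n$. Its expected RSS is

$$R(f,h)=\Phi(f^\top h),\qquad \Phi(z)=\tfrac12\ln(|z|^2+\tau^2),\qquad 0\le\tau\le1.$$

For $\tau=0$ this is the reward of [1], up to an affine change of units. A positive $\tau$ models a receiver noise floor. Viewing $\Phi$ as a function on $\mathbb R^2$, we have

$$\|\nabla\Phi(z)\|\le(|z|^2+\tau^2)^{-1/2},\qquad \|\nabla^2\Phi(z)\|\le|z|^{-2}.\tag{1}$$

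We compare nonzero vectors by

$$d(h,h')=\big(1-|h^*h'|^2/(\|h\|^2\|h'\|^2)\big)^{1/2}.$$

This is the sine of the angle between their complex spans, and it satisfies the triangle inequality.

### B. Beam Alignment as a Parametric Bandit Problem

*Learning protocol.* The BS knows $N,k,G,\tau,\sigma$ and $T\ge2$. The channel $h\in\mathcal H_k$ is fixed and unknown. At step $t$ the BS picks a beam $f_t$ and observes $r_t=R(f_t,h)+\eta_t$, with independent $\eta_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$.

The best beam attains $|f^\top h|=\|h\|_1$. The gap and the regret are therefore

$$\Delta(f,h)=\Phi(\|h\|_1)-R(f,h),\qquad \mathrm{Regret}_T(h)=\mathbb E\sum_{t=1}^T\Delta(f_t,h).$$

The minimax regret $\mathrm{Regret}^\star_T$ is the infimum over policies of $\sup_{h\in\mathcal H_k}\mathrm{Regret}_T(h)$.

Put $q=|f^\top h|/\|h\|_1$. From $\tau\le\|h\|_1$ and $\ln y\ge1-1/y$ we get

$$(1-q^2)/4\le\Delta(f,h)\le\ln(1/q).\tag{2}$$

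Throughout, $L=\ln(NGT)$. The positive constants $c,C,T_0$ depend only on $\sigma$, and $c,C$ may change from line to line.

## IV. Algorithms

### A. Exploration with Phase-Only Nulls

Fix $a=10^{-4}$ and $c_0=a^4/18$. We have not optimized these constants.

**Assumption 1 (Few paths).** $k\le c_0\sqrt N$.

Under this assumption no antenna dominates the channel (Lemma 1). A small change to a random beam can then cancel a given channel, while barely changing the response to any fixed orthogonal direction.

> **Algorithm 1: Null$(g,\rho)$**, for $g\in\mathcal H_k$ and $0<\rho\le1$
>
> 1. Rescale $g$ to unit norm. Draw $\omega,w_0,\dots,w_{N-1}$ independently and uniformly from the unit circle.
> 2. Put $\chi_n=w_ng_n$ and $\vartheta_n(\lambda)=2\,\mathrm{Im}(\lambda\bar\chi_n)$.
> 3. If $|\sum_n\chi_n|\le1/(4a)$ and $|\sum_n\chi_n^2|\le1/4$, let $\lambda\in\mathbb C$ be the unique solution with $|\lambda|\le1/a$ of $\sum_n\chi_ne^{j\vartheta_n(\lambda)}=\rho\omega$. Otherwise let $\lambda=0$.
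> 4. Draw independent dithers $\psi_n$ uniformly from $[-\zeta,\zeta]$, where $\zeta=a^2\rho/\sqrt N$. Return $f_n=w_ne^{j\vartheta_n(\lambda)+j\psi_n}$.

PR-Null draws two plausible channels and nulls the first. Their distance sets the depth of the null. The parameters are

$$\rho_0=\max\{\tau,1/T\},\qquad \varepsilon=(\rho_0^2/T)^{1/3}\in[1/T,\rho_0],\qquad M=\lceil CkL(\rho_0T)^{2/3}\rceil,$$

with $C$ sufficiently large. The candidate set $\mathcal G\subset\mathcal H_k$ is the net of radius $(NT)^{-7}$ from Lemma 2.

> **Algorithm 2: PR-Null**
>
> 1. For $t=1,\dots,\min\{M,T\}$:
>    - Define $\mu_t(h)\propto\exp\big(-\sum_{s<t}(r_s-R(f_s,h))^2/(4\sigma^2)\big)$ on $\mathcal G$.
>    - Draw $g,g'\sim\mu_t$ independently and play $f_t\sim\mathrm{Null}(g,\max\{d(g,g'),\rho_0\})$.
> 2. Let $\bar\mu$ be the average of the $\mu_t$. Choose $\hat h\in\mathcal G$ to maximize $\bar\mu\{h:d(h,\hat h)\le\varepsilon\}$.
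> 3. In the remaining steps play $f_n=e^{-j\arg\hat h_n+j\psi_n}$, with independent $\psi_n$ uniform on $[-1/T,1/T]$.

### B. Regret Guarantee for PR-Null

**Theorem 1.** *Under Assumption 1, PR-Null satisfies*

$$\mathrm{Regret}_T(h)\le Ck\ln^2(NGT)\,(1+\tau T)^{2/3}\qquad\text{for every }h\in\mathcal H_k.$$

The proof is in Appendix A.

*Remark 1.* Like the grid search in [1], PR-Null takes time exponential in $k$. It maintains $(NGT)^{O(k)}$ weights.

## V. Performance Limits

### A. A Matching Lower Bound

**Theorem 2.** *Suppose $2\le k\le N/2$, $T\ge\max\{T_0,k^{10}\}$ and $\tau\le T^{-1/20}$. Then $\mathrm{Regret}^\star_T\ge ck\ln^2T$.*

The proof, in Appendix B, accounts for both logarithms. A good policy must learn $\Omega(k\ln T)$ nats about the channel. Almost all of them must come from deep nulls. Each such null supplies $O(1)$ nats on average and costs $\Omega(\ln T)$.

Theorems 1 and 2 give the main result.

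**Corollary 1.** *If $2\le k\le c_0\sqrt N$, $T\ge\max\{T_0,k^{10},NG\}$ and $0\le\tau\le1/T$, then*

$$ck\ln^2T\le\mathrm{Regret}^\star_T\le Ck\ln^2T.$$

*Remark 2.* The rate does not rely on unbounded rewards or an infinite codebook. Take $\tau=1/T$, so that $|R|\le CL$. By (1), rounding each phase to $O(L)$ bits changes every expected reward by at most $T^{-2}$. This changes the law of a run by $O(1/T)$ in total variation and its regret by $O(L)$. It lowers the optimal reward by at most $T^{-2}$ per step. Corollary 1 therefore holds for the rounded codebook too.

### B. When Polynomial Regret Returns

**Theorem 3.**

*(a) (Noise floor.) If $k\ge2$ and $\tau\ge\sqrt N/T$, then*
$$\mathrm{Regret}^\star_T\ge c\min\{(\tau T/\sqrt N)^{2/3},\sqrt T\}.$$

*(b) (Many paths.) If $k\ge10\sqrt N$, then $\mathrm{Regret}^\star_T\ge c\sqrt T$, even for $\tau=0$.*

*(c) (Uniform exploration.) Let $k\ge2$ and $N\ge9$. Consider any policy that plays independent uniform beams for a preset number of steps and then commits to one beam. Its worst-case regret is at least $cT^{2/3}/\ln^{1/3}T$, even for $\tau=0$.*

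The proof is in Appendix C.

Fix $N$, $G$ and $2\le k\le c_0\sqrt N$. Theorems 1 and 3(a) give minimax regret $\tilde\Theta((\tau T)^{2/3})$ for $\sqrt N/\tau\le T\le\tau^{-4}$. Over this range the exponent $2/3$ of [1] is optimal, and the coefficient falls tenfold for every 30 dB by which the floor is lowered.

The channels in (b) have closely spaced paths with large, nearly cancelling gains.

## VI. Conclusion

With decibel feedback, freely chosen phases and $2\le k\le c_0\sqrt N$ paths, the minimax regret over long horizons is $\Theta(k\ln^2T)$. The result is theoretical, and our $c_0$ is far too small for present arrays. Three questions remain: (1) the sharp constant in the threshold $k\asymp\sqrt N$; (2) a polynomial-time algorithm; (3) the exact dependence on $N$ and $k$ under a noise floor.

## Appendix

### A. Regret Analysis

Lemmas 1 and 2 describe the channel class. Lemmas 3–5 show that a null makes progress whenever the posterior has mass far from the truth. We then bound the regret.

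#### 1) Auxiliary tools for sparse channels

**Lemma 1 (Flatness).** *Every $h\in\mathcal P_s$ satisfies $\|h\|_\infty\le6s\|h\|/\sqrt N$ and $\sqrt N\|h\|\le6s\|h\|_1$.*

*Proof.* The second bound follows from the first and $\|h\|^2\le\|h\|_\infty\|h\|_1$. The first is trivial for $N<16s^2$, so assume $N\ge16s^2$. Put $m=\lfloor(N-1)/(2s)\rfloor\ge N/(4s)$.

A lemma of Halász (see [13] for the sharp form) gives a polynomial $p$ of degree at most $m$ with $p(0)=1$, $p(1)=0$ and $|p|\le e^{2/m}$ on the unit circle. Write $\prod_{i\le s}p(z/z_i)=1+\sum_{l\ge1}b_lz^l$.

This product vanishes at each $z_i$ and has degree at most $(N-1)/2$. Hence $h_n=-\sum_{l\ge1}b_lh_{n+l}$ for $n\le(N-1)/2$. By Parseval's identity,

$$\sum_{l\ge1}|b_l|^2\le e^{4s/m}-1\le32s^2/N.$$

Cauchy–Schwarz gives the bound for these $n$. Reversing the antennas preserves $\mathcal P_s$ and covers the other indices. ∎

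Under Assumption 1, it follows that

$$\|h\|_\infty\le a^4\|h\|\qquad\text{for all }h\in\mathcal P_{3k}.\tag{3}$$

**Lemma 2 (Net).** *For $k\le N/2$ and $0<\gamma\le1$, the class $\mathcal H_k$ contains a Euclidean $\gamma$-net $\mathcal G$ with $\ln|\mathcal G|\le Ck\ln(NG/\gamma)$.*

*Proof.* The $2N$ real coordinates of $h$ are polynomials of degree at most $N$ in the $4k$ real coordinates of the $\beta_i$ and $z_i$. Subtract from each of them every multiple of $\gamma/\sqrt{2N}$ in $[-G,G]$. This gives $m$ polynomials, where $4k\le m\le CN^{3/2}G/\gamma$.

By Warren's theorem in the form given in [14], $m\ge v$ real polynomials of degree at most $N$ in $v$ variables realize at most $(8eNm/v)^v$ sign patterns in $\{-,0,+\}^m$. Keep one channel for each pattern that occurs in $\mathcal H_k$. Channels with the same pattern are within distance $\gamma$. ∎

#### 2) What a null reveals

Assumption 1 is in force for the rest of Appendix A. Fix the input of Algorithm 1, with $\|g\|=1$. For $h=\alpha g+e$ with $g^*e=0$, define

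$$Ah=(\rho\alpha,e)\in\mathbb C^{1+N}.$$

The singular values of $A$ are $\rho,1,\dots,1$. Put $\mathbf w=(\omega,w)$.

**Lemma 3 (Linearization).** *Algorithm 1 is well defined. For each fixed $h\in\mathbb C^N$, with probability at least $1-19a^2$,*

$$|f^\top h-\mathbf w^\top Ah|\le4a^2\|Ah\|\quad\text{and}\quad|\mathbf w^\top Ah|\le\|Ah\|/a.\tag{4}$$

*If $\|h\|\ge1$, then also $\Pr(|f^\top h|\le s)\le CNs/\rho$ for all $s>0$.*

*Proof.* We have $\mathbb E|\sum\chi_n|^2=1$, and $\mathbb E|\sum\chi_n^2|^2\le a^8$ by (3). So the test in step 3 fails with probability at most $17a^2$. Suppose it passes.

Since $j\vartheta_n=\lambda\bar\chi_n-\bar\lambda\chi_n$, the equation in step 3 reads $\lambda=\rho\omega-\sum\chi_n-E(\lambda)$, where

$$E(\lambda)=-\bar\lambda\sum_n\chi_n^2+\sum_n\chi_n(e^{j\vartheta_n}-1-j\vartheta_n).$$

We have $E(0)=0$. On the disc $|\lambda|\le1/a$, the Lipschitz constant of $E$ is at most $\frac14+\frac4a\sum|\chi_n|^3\le\frac12$. The right side of the equation is thus a contraction of this disc into itself, and it has a unique fixed point.

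Let $\tilde f$ be the beam before dithering, so that $\tilde f^\top g=\rho\omega$. Expanding the exponentials gives

$$\tilde f^\top h-\mathbf w^\top Ah=(\tilde f-w)^\top e=\lambda g^*e-\bar\lambda\sum_nw_n^2g_ne_n+\mathrm{rem}.$$

The first term is zero. The sum in the second term has second moment at most $a^8\|e\|^2$, so that term is at most $a^2\|e\|$ except with probability $a^2$. The remainder is at most $2a^{-2}\sum|e_n||g_n|^2\le2a^2\|e\|$. Dithering adds at most $\zeta\|h\|_1\le a^2\|Ah\|$.

This proves the first bound in (4). By Markov's inequality, the second fails with probability at most $a^2$.

For the last claim, pick $n$ with $|h_n|\ge N^{-1/2}$ and condition on everything except $\psi_n$. The values of $\psi_n$ with $|f^\top h|\le s$ lie in an interval of length $\pi s\sqrt N$. They have probability at most $\pi s\sqrt N/(2\zeta)$. ∎

**Lemma 4 (Separation).** *Let $g,h,h'\in\mathcal H_k$ and $\max\{\tau,d(g,h)\}\le\rho\le1$, with $\rho>0$. For $f\sim\mathrm{Null}(g,\rho)$, with probability at least $c$,*

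$$|R(f,h)-R(f,h')|\ge c\min\{1,d(h,h')/\rho\}.$$

*Proof.* Put $x=Ah$, $y=Ah'$, $D=xx^*-yy^*$ and $S=\|x\|^2+\|y\|^2\ge\tau^2$. We may assume $d(h,h')>0$.

*Geometry.* To bound $d(x,y)$ we may normalize $h$ and $h'$. Then $\|Ah\|\le2\rho$ and $\|Ah'\|\le2\rho+d(h,h')$. The singular values of $A$ give $\|Ah\wedge Ah'\|\ge\rho\,d(h,h')$. Since $d(x,y)=\|x\wedge y\|/(\|x\|\|y\|)$, we obtain

$$d(x,y)\ge\tfrac16\min\{1,d(h,h')/\rho\}.$$

For the original $x$ and $y$,

$$\|D\|_F^2=\|x\|^4+\|y\|^4-2|x^*y|^2\ge S^2d(x,y)^2/2.$$

It therefore suffices to prove a separation of $c\|D\|_F/S$.

*The linearized beam.* Let $Q=|\mathbf w^\top x|^2-|\mathbf w^\top y|^2$, and let $V$ be the sum of the squared moduli of the off-diagonal entries of $D$. Then $\mathbb EQ^2=(\mathrm{tr}\,D)^2+V$.

Let $D'$ be the lower $N\times N$ block of $D$. It has rank at most two, and its range lies in $\mathrm{span}(g,h,h')\subset\mathcal P_{3k}$. Applying (3) to its eigenvectors gives $\sum_n|D'_{nn}|^2\le2a^8\|D'\|_F^2$. Hence $\sum_n|D'_{nn}|^2\le V$ and $\|D'\|_F^2\le2V$.

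The remaining diagonal entry of $D$ is $\mathrm{tr}\,D-\mathrm{tr}\,D'$. Its square is at most $2(\mathrm{tr}\,D)^2+8V$. Altogether, $\|D\|_F^2\le10\,\mathbb EQ^2$.

Write $D=\sum_{i=1}^2\kappa_iu_iu_i^*$ with orthonormal $u_i\in\mathrm{span}(x,y)$. Then $Q=\sum\kappa_i|\mathbf w^\top u_i|^2$. Since $\mathbb E|\mathbf w^\top u_i|^8\le24$, we have $\mathbb EQ^4\le96\|D\|_F^4$. The Paley–Zygmund inequality gives

$$\Pr(|Q|\ge\|D\|_F/5)\ge1/38400.$$

*The actual beam.* Write $u_i=Ah^{(i)}$. Because $A$ is injective,

$$\tilde Q:=|f^\top h|^2-|f^\top h'|^2=\sum_i\kappa_i|f^\top h^{(i)}|^2.$$

Except with probability $76a^2<1/76800$, (4) holds for all of $h,h',h^{(1)},h^{(2)}$. In that case $|\tilde Q-Q|\le13a\|D\|_F$, and both $|f^\top h|^2+\tau^2$ and $|f^\top h'|^2+\tau^2$ are at most $5S/a^2$. So with probability at least $1/76800$,

$$|R(f,h)-R(f,h')|\ge\frac{a^2|\tilde Q|}{10S}\ge\frac{a^2\|D\|_F}{100S}.\qquad∎$$

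**Lemma 5 (Progress).** *Let $\mu$ be a distribution on $\mathcal G$, let $h^\circ\in\mathcal G$, and put $p=\mu\{h:d(h,h^\circ)>\varepsilon\}$. Generate $f$ from $\mu$ as in Algorithm 2, and draw $h\sim\mu$ independently. Then*

$$\Pr\big(|R(f,h)-R(f,h^\circ)|\ge c\varepsilon/\rho_0\big)\ge cp^4.$$

*Proof.* Add another independent draw $h'\sim\mu$ to $g,g',h$. Consider the event that:

- all four draws are farther than $\varepsilon$ from $h^\circ$;
- $(g,h)$ is a closest pair among the four;
- $d(g,g')\le d(g,h')$.

Any four points can be labeled to satisfy the last two conditions. By exchangeability, the event has probability at least $p^4/24$. On it, with $\rho=\max\{d(g,g'),\rho_0\}$, we have $d(g,h)\le\rho$ and

$$d(g,g')\le d(g,h')\le d(g,h)+d(h,h')\le2d(h,h').$$

If $\rho=\rho_0$, apply Lemma 4 to $h$ and $h^\circ$. Otherwise $d(h,h')\ge\rho/2$, and we apply it to $h$ and $h'$. In both cases, with conditional probability at least $c$, one of $R(f,h)$ and $R(f,h')$ differs from $R(f,h^\circ)$ by at least $c\varepsilon/\rho_0$. The claim follows because $(f,h)$ and $(f,h')$ have the same unconditional law. ∎

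#### 3) Bounding the regret for PR-Null

*Proof of Theorem 1.* In every exploration step, Lemma 3 gives

$$\Pr(|f_t^\top h|\le s\mid\text{past})\le CNTs.\tag{5}$$

The same dithering argument gives (5) in each committed step, conditionally on the exploration data. By (2) and $\|h\|_1\le\sqrt NG$, every step satisfies $\mathbb E\Delta(f_t,h)^2\le CL^2$. Exploration thus costs at most $CML$, which proves the theorem if $M\ge T$. Assume from now on that $M<T$.

*A channel in the net.* Suppose first that the truth is $h^\circ\in\mathcal G$. Let $Z_t$ be the average over $h\in\mathcal G$ of the square root of the likelihood ratio of $h$ to $h^\circ$ after $t$ steps. Then $Z_0=1$ and $Z_t\ge1/|\mathcal G|$.

Let $p_t=\mu_t\{h:d(h,h^\circ)>\varepsilon\}$. A Gaussian integral and Lemma 5 give

$$\mathbb E[Z_t/Z_{t-1}\mid\text{past}]=\mathbb E_{f_t,\,h\sim\mu_t}\,e^{-(R(f_t,h)-R(f_t,h^\circ))^2/(8\sigma^2)}\le e^{-c(\varepsilon/\rho_0)^2p_t^4}.$$

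So $Z_t\exp(c(\varepsilon/\rho_0)^2\sum_{s\le t}p_s^4)$ is a supermartingale. By Markov's inequality and Lemma 2, with probability at least $1-T^{-2}$,

$$\sum_{t\le M}p_t^4\le C(\rho_0/\varepsilon)^2\ln(T^2|\mathcal G|)\le CkL(\rho_0T)^{2/3}.$$

If the constant in $M$ is large enough, this is at most $M/81$. By Jensen's inequality, the average of the $p_t$ is then at most $1/3$. The $\varepsilon$-balls around $h^\circ$ and $\hat h$ both have $\bar\mu$-mass at least $2/3$, so they intersect. Hence $d(\hat h,h^\circ)\le2\varepsilon$.

*A general channel.* For $h\in\mathcal H_k$, choose $h^\circ\in\mathcal G$ with $\|h-h^\circ\|\le(NT)^{-7}$. By (5), each exploration step has $|f_t^\top h|>1/(NT^4)$ except with conditional probability $CT^{-3}$. In that case (1) gives $|R(f_t,h)-R(f_t,h^\circ)|\le T^{-3}$.

The laws of the exploration data under $h$ and $h^\circ$ therefore differ by at most $CT^{-2}$ in total variation. Consequently $d(\hat h,h)\le3\varepsilon$ except with probability $CT^{-2}$. By Cauchy–Schwarz, the exceptional event contributes at most $CL$ to the regret.

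*The committed beam.* Outside that event, write $h=\alpha\hat h+e$ with $\|e\|\le3\varepsilon\|h\|$. Lemma 1 gives $\|e\|_1\le18k\varepsilon\|h\|_1$, so

$$|f_t^\top h|\ge\|h\|_1-2\|e\|_1-\|h\|_1/T\ge(1-37k\varepsilon)\|h\|_1.$$

If $37k\varepsilon\le1/2$, the gap is at most $74k\varepsilon$ by (2). Otherwise we use $\mathbb E\Delta\le CL\le Ck\varepsilon L$. The total regret is at most

$$C(ML+L+kLT\varepsilon)\le CkL^2(\rho_0T)^{2/3}.\qquad∎$$

### B. Proof of Theorem 2

The divergence between two fixed channels can be arbitrarily large near a null. We therefore bound the information under a continuous prior.

**Lemma 6 (Information per measurement).** *Let $\xi$ be uniform on a convex body $\mathcal K\subset\mathbb R^m$. A learner adaptively chooses affine maps $\ell_t:\mathbb R^m\to\mathbb C$ and observes $r_t=\Phi(\ell_t(\xi))+\eta_t$. Put*

$$\delta_t=\min\Big\{1,\frac{\operatorname{diam}\ell_t(\mathcal K)}{\operatorname{dist}(0,\ell_t(\mathcal K))}\Big\},$$

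*with $\delta_t=0$ if $\ell_t$ is constant. Then the mutual information between $\xi$ and the transcript is at most $C\sum_t\mathbb E\delta_t^2$.*

*Proof.* We append two hints to each observation so that the posterior of $\xi$ stays log-concave. The learner ignores the hints, and they can only increase the mutual information.

Condition on the past, including its hints, and on $\ell_t$. The choice of $\ell_t$ does not change the posterior, which has a log-concave density by induction. Constant maps reveal nothing. We may therefore assume that $z=\ell_t(\xi)$ is nonconstant, and hence nonzero almost surely.

*First hint: a convex cell $B$ containing $z$.* If $\delta_t<1$, take $B=\ell_t(\mathcal K)$, which has zero entropy. Otherwise partition $\mathbb R$ into $\{0\}$ and the intervals $\pm[2^i,2^{i+1})$, $i\in\mathbb Z$. Let $B$ be the product of the cells containing $\mathrm{Re}\,z$ and $\mathrm{Im}\,z$. In both cases,

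$$s:=\operatorname{dist}(0,B)>0,\qquad\operatorname{diam}B\le\delta_ts.$$

We claim that $H(B)\le C$ in the second case. Let $X$ be $\mathrm{Re}\,z$ or $\mathrm{Im}\,z$. Either $X$ is constant, or it has a log-concave density, which is bounded by $1/\sqrt{\operatorname{Var}X}$ [15]. In the latter case let $v^2=\mathbb EX^2$ and $0<y\le1/4$.

- If $\operatorname{Var}X\ge yv^2$, the density bound gives $\Pr(|X|\le yv)\le2\sqrt y$.
- Otherwise $|\mathbb EX|-yv\ge v/2$, and Chebyshev's inequality gives $\Pr(|X|\le yv)\le4y\le2\sqrt y$.

Also $\Pr(|X|\ge v/y)\le y^2$. Thus $\mathbb E\big|\log_2(|X|/v)\big|\le C$. An integer variable with bounded mean distance from a fixed point has bounded entropy, and the sign adds at most $\ln2$. This proves the claim.

*Second hint: a Gaussian observation.* Fix a point $z_B$ in each cell. By (1), $|\Phi(z)-\Phi(z_B)|\le\delta_t\le1$ on $B$. Again by (1), the Hessian of $z\mapsto(r_t-\Phi(z))^2/(2\sigma^2)$ on $B$ is at least $-\Lambda$ times the identity, where

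$$\Lambda=\frac{1+|r_t-\Phi(z_B)|}{\sigma^2s^2}.$$

Reveal $U=z+\Lambda^{-1/2}\Gamma$, where $\Gamma$ is an independent standard normal vector in $\mathbb R^2$. The number $\Lambda$ depends only on $(B,r_t)$. So the likelihood of $(B,r_t,U)$, as a function of $z$, is proportional to

$$\mathbf 1_B(z)\exp\Big(-\frac{(r_t-\Phi(z))^2}{2\sigma^2}-\frac\Lambda2|U-z|^2\Big).$$

This is log-concave in $z$, and hence in $\xi$. The induction is complete.

*Counting information.* Compare the conditional laws of $r_t$ and $U$ with the Gaussians centered at $\Phi(z_B)$ and $z_B$. This gives

$$I(\xi;r_t\mid B)\le\frac{\delta_t^2}{2\sigma^2},\qquad I(\xi;U\mid B,r_t)\le\frac12\mathbb E\big[\Lambda|z-z_B|^2\big]\le\frac{(2+\sigma)\delta_t^2}{2\sigma^2}.$$

We also have $H(B)\le C\delta_t^2$ in both cases. The chain rule finishes the proof. ∎

*Proof of Theorem 2.* Put $m=k-1$ and $\varepsilon=T^{-2/5}$. Draw $\xi$ uniformly from $\mathcal K=[-\varepsilon/\sqrt m,\varepsilon/\sqrt m]^m$ and set

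$$h_n(\xi)=\frac{1+p_n(\xi)}{\sqrt N},\qquad p_n(\xi)=\sum_{i=1}^m\xi_ie^{2\pi jin/N}.$$

Since $m<N/2$, orthogonality gives

$$\sum_np_n=0,\qquad\frac1N\sum_n|p_n|^2=\|\xi\|^2,\qquad\frac1N\sum_n(\mathrm{Im}\,p_n)^2=\frac{\|\xi\|^2}2.\tag{6}$$

Thus $h(\xi)\in\mathcal H_k$ and $\|h(\xi)\|_1\ge\sqrt N$. Also $|p_n|\le\sqrt m\,\varepsilon\le T^{-1/3}$.

Fix a policy. Let $\mathfrak R$ be its regret averaged over $\xi$, and let $\mathcal I$ be the mutual information between $\xi$ and its transcript. We may assume $\mathfrak R\le m\ln^2T$, which is at most $T^{3/20}$ for $T\ge T_0$.

*Step 1: information costs regret.* For any beam, write $f^\top h(\xi)=\sqrt N(b_0+b^\top\xi)$. Bessel's inequality gives $|b_0|^2+\|b\|^2\le1$.

If $|b_0|\le T^{-1/20}$, then $|f^\top h|^2+\tau^2\le5NT^{-1/10}$. Hence $\Delta\ge(\ln T)/30$, and so $\delta_t^2\le30\Delta/\ln T$.

If $|b_0|>T^{-1/20}$, then $\delta_t\le4\varepsilon T^{1/20}\|b\|$. The ratio in (2) satisfies $q\le|b_0|+\varepsilon$, so

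$$\|b\|^2\le1-q^2+3\varepsilon\le4\Delta+3\varepsilon.$$

Therefore $\delta_t^2\le64T^{-7/10}\Delta+48T^{-11/10}$.

Summing over $t$ and applying Lemma 6 gives

$$\mathcal I\le C\mathfrak R/\ln T+C.\tag{7}$$

*Step 2: low regret locates $\xi$.* Let $\varphi_n(\xi)=\arg h_n(\xi)$ and $\alpha=\arg f^\top h(\xi)$. We have $|h_n|/\|h\|_1\ge1/(2N)$, so (2) yields

$$4\Delta(f,h(\xi))\ge1-q=\sum_n\frac{|h_n|}{2\|h\|_1}\big|f_n-e^{j(\alpha-\varphi_n)}\big|^2\ge\frac1{4N}\sum_n\big|f_n-e^{j(\alpha-\varphi_n)}\big|^2.$$

Apply this to both $\xi$ and $\xi'$, and put $y_n=\varphi_n(\xi)-\varphi_n(\xi')\in[-1,1]$. The triangle inequality gives

$$\Delta(f,h(\xi))+\Delta(f,h(\xi'))\ge\frac cN\min_\alpha\sum_n|e^{jy_n}-e^{j\alpha}|^2\ge\frac c{N^2}\sum_{n,n'}(y_n-y_{n'})^2.$$

Expanding the logarithm shows that

$$y_n=\mathrm{Im}\,p_n(\xi-\xi')+O\big(T^{-1/3}|p_n(\xi-\xi')|\big).$$

By (6), the sum of the two gaps is therefore at least $c\|\xi-\xi'\|^2$. Let $\hat\xi$ minimize $\sum_t\Delta(f_t,h(\cdot))$ over $\mathcal K$. It follows that $\mathbb E\|\hat\xi-\xi\|^2\le C\mathfrak R/T$.

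*Step 3: locating $\xi$ needs information.* Gaussians maximize differential entropy for a given second moment, so

$$\mathcal I\ge\frac m2\ln\frac{4\varepsilon^2}m-\frac m2\ln\frac{2\pi eC\mathfrak R}{mT}=\frac m2\ln\frac{cT^{1/5}}{\mathfrak R}\ge\frac{m\ln T}{50}.$$

Together with (7), this gives $\mathfrak R\ge cm\ln^2T$ for $T\ge T_0$. ∎

### C. Proof of Theorem 3

All three parts use a pair of channels $h^\pm=u\pm e$. The unit vector $u$ is supported on the even antennas. The vector $e$ is constant on the odd antennas and zero elsewhere, with $\|e\|_1=\varepsilon\|u\|_1$ and $\varepsilon\le1/2$. Then $\|e\|^2\le2\varepsilon^2$, so $1\le\|h^\pm\|^2\le2$.

Put $X=f^\top u/\|u\|_1$ and $Y=f^\top e/\|u\|_1$, so that $|X|\le1$ and $|Y|\le\varepsilon$. By (2) and the parallelogram law, every beam satisfies

$$\Delta(f,h^+)+\Delta(f,h^-)\ge\frac14\Big(2-\frac{2(1+\varepsilon^2)}{(1+\varepsilon)^2}\Big)\ge\frac\varepsilon4.\tag{8}$$

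**Lemma 7 (Shallow nulls).** *Let $\nu\in[1/T,1]$, and suppose $|f^\top u|^2+\tau^2\ge\nu^2\|u\|_1^2$ for every beam. For a suitable $\varepsilon$, every policy has regret at least $c\min\{\sqrt T,(\nu T)^{2/3}\}$ on $h^+$ or $h^-$.*

*Proof.* Take $\varepsilon=c_1\min\{T^{-1/2},(\nu^2/T)^{1/3}\}$ with $c_1$ small. Then $\varepsilon\le\nu/2$.

If $|X|\ge1/2$, (1) bounds the difference of the two rewards by $8\varepsilon$. Otherwise it bounds the difference by $4\varepsilon/\nu$, and (2) gives $\Delta(f,h^+)\ge1/10$. The Kullback–Leibler divergence of the run under $h^+$ from the run under $h^-$ is therefore at most

$$C\varepsilon^2\big(T+\mathrm{Regret}_T(h^+)/\nu^2\big).$$

If $\mathrm{Regret}_T(h^+)\ge\varepsilon T$, we are done. Otherwise the divergence is at most $C(c_1^2+c_1^3)\le1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. By (8), the two regrets then sum to at least $\varepsilon T/8$. ∎

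*Part (a).* Let $u$ be constant on the even antennas. Then $h^\pm$ has the two paths $z=\pm1$. Apply Lemma 7 with $\nu=\tau/\sqrt N$.

*Part (b).* We build a channel in which one antenna outweighs all the others, so that no phase-only beam can cancel it. Let $m=\lceil2\sqrt N\rceil$. The identity

$$P(N\sin^2\psi)=\Big(\frac{\sin m\psi}{m\sin\psi}\Big)^4$$

defines a polynomial $P$ of degree $2m-2$. It satisfies $P(0)=1$ and $0\le P(n)\le1/(16n^2)$ for $1\le n<N$. For small $s>0$, set

$$u_n\propto\frac{1+(-1)^n}2\,P\Big(\frac{e^{jsn}-1}{js}\Big).$$

The argument of $P$ tends to $n$ as $s\to0$. So for small $s$ we have $\sum_{n\ge1}|u_n|\le|u_0|/8$, and every beam satisfies $|f^\top u|\ge\frac79\|u\|_1$.

The channels $h^\pm$ use only the paths $z=\pm e^{jsl}$ with $0\le l\le2m-2$. There are at most $4m-2\le10\sqrt N$ of these. Apply Lemma 7 with $\nu=1/2$.

*Part (c).* Take $u$ as in (a), and let $\varepsilon=c_1(T\ln T)^{-1/3}$ with $c_1$ small. There are $n_0\ge5$ even antennas. A uniform beam has $\mathbb Eq^2\le2/5$, so each exploration step costs at least $3/20$ by (2). We may therefore assume that there are fewer than $\varepsilon T\le T/2$ such steps.

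For uniform $f$, the variables $f^\top u$ and $f^\top e$ are independent. The first has characteristic function $J_0(|y|/\sqrt{n_0})^{n_0}$ on $\mathbb R^2$. The Bessel function satisfies $|J_0(x)|\le(1+cx^2)^{-1/4}$, so this characteristic function has $L^1$ norm bounded uniformly in $n_0\ge5$. Hence $f^\top u$ has density at most $C$.

By (1) and Jensen's inequality, the squared Hellinger distance between the two laws of one exploration step is at most

$$C\,\mathbb E\min\Big\{1,\frac{|f^\top e|^2}{|f^\top u|^2}\Big\}\le C\,\mathbb E\min\Big\{1,\frac{2\varepsilon^2}{|f^\top u|^2}\Big\}\le C\varepsilon^2\ln\frac1\varepsilon.$$

For the whole exploration phase it is at most $C\varepsilon^3T\ln(1/\varepsilon)$. For small $c_1$, the two laws of the committed beam are thus within $1/2$ in total variation. By (8), the two regrets sum to at least $\varepsilon T/16$, which is of order $T^{2/3}/\ln^{1/3}T$. ∎
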